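# Entropy-Regularized Actor-Critic Beyond the Tabular Case: Global Linear Convergence from Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study entropy-regularized actor–critic with log-linear policies in finite discounted environments. The only requirement on the features is that they represent the optimal policy. In this setting, exact policy gradient can stay trapped far from the optimum. We prove that its single-sample counterpart cannot. With an exact critic, a constant step size and no projection, actor–critic converges almost surely to the optimal policy, at a linear rate, from every initialization. With projection, the result extends to a linear critic that takes one TD step per actor step and represents only the optimal value. The sample complexity is then $O(\log(1/\epsilon))$ in deterministic environments and $\tilde O(1/\epsilon)$ in general. These guarantees include a transient that we do not bound polynomially. Adding uniform exploration and a self-imitation term removes the transient and makes every constant polynomial.

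## 1 Introduction

Actor–critic (AC) methods subtract a value estimate from the return to lower the noise of policy gradients (Konda and Tsitsiklis, 1999). Labbi et al. (2026) recently showed how far this goes under entropy regularization. For tabular policies and an exact critic, the noise vanishes at the optimum, a property they call *strong variance reduction*. It yields a sample complexity of $O(\log(1/\epsilon))$. For a learned critic they obtain $\tilde O(1/\epsilon)$, and they leave open whether these properties hold beyond the tabular case.

The obstacle is that the tabular argument reduces AC to exact gradient ascent and then applies a Łojasiewicz inequality. Once states share parameters, the objective can have bad local maxima even if the class contains the optimal policy (Bhandari and Russo, 2024). Global results therefore typically ask the features to represent the values or advantages of *every* policy met during training.

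We show that AC does not need this. Its noise vanishes at the optimal policy but persists at bad local maxima. Moreover, at every suboptimal parameter, some sample moves the iterate closer to the optimal one. Strong variance reduction thus lets AC *solve problems on which exact policy gradient fails*. Our contributions are as follows.

- With an exact critic, unmodified AC converges globally and linearly as soon as the optimal policy is log-linear (Theorem 1). For nondegenerate scores, this condition is also necessary for strong variance reduction (Lemma 1). Exact policy gradient can fail under the same condition (Proposition 1).
- Global convergence extends to estimated critics (Theorem 2), and to a linear TD critic that need not represent the value of any suboptimal policy (Theorem 3). In deterministic environments, strong variance reduction holds with a *learned* critic.
- With uniform exploration and a self-imitation term, the linear rate holds from the first step. The rate has polynomial constants and does not depend on the temperature (Theorem 4).

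**Table 1.** Global guarantees for the entropy-regularized objective. The quantity $\sigma^2$, defined in Section 5, is zero in deterministic environments.

| Result | Representation | Critic | Samples |
|---|---|---|---|
| Labbi et al. (2026) | tabular | exact | $O(\log(1/\epsilon))$ |
| Labbi et al. (2026) | tabular | inner TD loop | $\tilde O(1/\epsilon)$ |
| Chen et al. (2026) | $q_\pi$ for all $\pi$ | exact | exact gradients |
| Zorba et al. (2026) | $q_\pi$ for all $\pi$ | TD | exact expectations |
| Theorem 1 | $\pi_\star$ | exact | $O(\log(1/\epsilon))$ |
| Theorem 2 | $\pi_\star$ | Monte Carlo | $\tilde O(1/\epsilon)$ |
| Theorems 3 and 4 | $\pi_\star$ and $v_\star$ | one TD step | $O(\log(1/\epsilon))+\tilde O(\sigma^2/\epsilon)$ |

Section 2 reviews earlier work and Section 3 gives the setting. Sections 4 and 5 treat exact and learned critics. Complete proofs are in the appendices.

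## 2 Related Works

**Policy gradient with function approximation.** Guarantees for log-linear policies usually involve a compatible approximation error along the iterates (Agarwal et al., 2021; Cayci et al., 2024). Chen et al. (2026) prove linear convergence of the regularized gradient flow when every $q_\pi$ is linear up to a baseline. Zorba et al. (2026) analyze a population AC under $q_\pi$-realizability.

The closest result without such an assumption is due to van der Laan and Kallus (2025), for reweighted soft fitted Q-iteration. Realizability of $q_\star$ gives them local contraction. Their global result also needs a small approximation error along a path of temperatures. Our local estimates use the same fact as theirs: near the optimum, soft control equals policy evaluation up to second order.

**Vanishing noise in stochastic optimization.** Near the optimum, AC behaves like the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Wojtowytsch (2023) showed that noise vanishing only at global minimizers can lead SGD to them, for a noise model spread in all directions. The noise of AC takes finitely many values, so a route to the optimum must come from the Bellman equation. Our stability proof borrows the use of nested subspaces from the perceptron cycling theorem (Block and Levin, 1970).

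**Learning under realizability.** Polynomial sample complexity under value realizability and coverage is known for tournament and simulator-based methods (Xie and Jiang, 2021; Mhammedi et al., 2024). It is also known for approximate linear programming (de Farias and Van Roy, 2004). The convexity behind Theorem 4 comes from the latter approach and from convex Q-learning (Lu et al., 2022). Our correction term is a residual-gradient version (Baird, 1995) of self-imitation learning (Oh et al., 2018). What Theorem 4 adds is strong variance reduction for an incremental method with a constant step size.

## 3 Background

**Entropy-regularized RL.** Consider a finite MDP $(\mathcal S,\mathcal A,\gamma,P,r,\rho)$ with $r\in[0,1]$ and $\gamma\in(0,1)$. Fix a temperature $\lambda>0$. Write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$, and let $P_\pi$ be the state kernel of $\pi$. The occupancy measure is $d^\pi_\rho=(1-\gamma)\sum_t\gamma^t\rho P_\pi^t$. The regularized value, Q-function and advantage are
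$$v_\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big(r(S_t,A_t)-\lambda\log\pi(A_t|S_t)\big),\qquad q_\pi=r+\gamma Pv_\pi,\qquad \mathsf a_\pi=q_\pi-\lambda\log\pi-v_\pi .$$
The optimal policy and value are the unique pair satisfying (Nachum et al., 2017)
$$r(s,a)+\gamma Pv_\star(s,a)-v_\star(s)=\lambda\log\pi_\star(a|s)\quad\text{for all }(s,a).\tag{1}$$

**Log-linear policies.** Let $\pi_\theta(a|s)\propto\exp(\langle\theta,\phi(s,a)\rangle/\lambda)$, with $\theta\in\mathbb R^d$. We abbreviate the index $\pi_\theta$ to $\theta$, and set $J(\theta)=\sum_s\rho(s)v_\theta(s)$ and $J_\star=\sum_s\rho(s)v_\star(s)$.

Let $\mathcal D$ be the set of differences $\phi(s,a)-\phi(s,a')$. After rescaling and restricting to a subspace, we may assume that these have norm at most one and span $\mathbb R^d$. Then $\theta\mapsto\pi_\theta$ is injective. For a policy $b$, define
$$\psi_b(s,a)=\phi(s,a)-\sum_{a'}b(a'|s)\phi(s,a'),\qquad \mu(b)=\lambda_{\min}\Big(\sum_{s,a}\rho(s)b(a|s)\psi_b(s,a)\psi_b(s,a)^\top\Big).$$

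The first assumption below is that of Labbi et al. (2026) and is in force throughout. It gives $\mu(b)>0$ whenever $b$ has full support.

**Assumption $\mathbf A_\rho$.** $\rho_{\min}=\min_s\rho(s)>0$.

**Assumption $\mathbf A_\pi$.** $\pi_\star=\pi_{\theta_\star}$ for some $\theta_\star$.

**Entropy-regularized AC.** With an exact critic, AC draws $S_k\sim d^{\theta_k}_\rho$ and $A_k\sim\pi_{\theta_k}(\cdot|S_k)$, and sets
$$\theta_{k+1}=\theta_k+\eta\,\mathsf a_{\theta_k}(S_k,A_k)\,\psi_{\theta_k}(S_k,A_k).\tag{2}$$
By the policy gradient theorem, the mean increment is $\eta F(\theta_k)$, where $F=\lambda(1-\gamma)\nabla J$. As in Labbi et al. (2026), a draw from an occupancy measure counts as one sample. We write $\mathcal F_k$ for the history before the draws of step $k$.

## 4 Analysis of AC: Exact Critic Case

**Where the variance vanishes.** We first identify the stationary points at which strong variance reduction is possible.

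**Lemma 1.** *Suppose $\nabla J(\theta)=0$ and $\psi_\theta(s,a)\ne0$ for all $(s,a)$. The estimator $(q_\theta-\lambda\log\pi_\theta-v)\psi_\theta$ has zero variance for some state baseline $v$ if and only if $\pi_\theta=\pi_\star$.*

So $\mathbf A_\pi$ is the natural minimal assumption. It does not suffice for exact gradients.

**Proposition 1.** *There is an MDP with three states, two actions and $d=1$, satisfying $\mathbf A_\rho$ and $\mathbf A_\pi$, with the following property. From $\theta_0=0$ and for any step sizes $\eta_k\in[0,2]$, the iterates $\theta_{k+1}=\theta_k+\eta_kF(\theta_k)$ satisfy $J_\star-J(\theta_k)\ge15$ for all $k$.*

**Convergence of AC with exact critic.** The analysis has three ingredients. The first is contraction near the optimum.

**Lemma 2.** *Assume $\mathbf A_\pi$ and $\eta\le1$. If $\|\theta_k-\theta_\star\|\le\lambda(1-\gamma)/4$, then*
$$\mathbb E\big[\|\theta_{k+1}-\theta_\star\|^2\mid\mathcal F_k\big]\le\big(1-\tfrac12\eta(1-\gamma)\mu(\pi_\star)\big)\|\theta_k-\theta_\star\|^2 .$$

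The second is global. The average update may point the wrong way, but one of its terms never does.

**Lemma 3.** *Assume $\mathbf A_\pi$ and $\eta\le1-\gamma$. For every $\theta$ there is a pair $(s,a)$ such that*
$$\|\theta+\eta\,\mathsf a_\theta(s,a)\psi_\theta(s,a)-\theta_\star\|^2\le\|\theta-\theta_\star\|^2-\eta(1-\gamma)^2\|v_\star-v_\theta\|_\infty^2 .$$

*Proof sketch.* Take the state where $\pi_\theta$ loses the most value, and an action that $\pi_\theta$ underplays there. Later losses are discounted and no larger than the present one, so they cannot reverse the sign of the advantage. ∎

The third shows that entropy stabilizes the iterates without a projection.

**Lemma 4.** *Assume $\mathbf A_\pi$ and $0<\eta\le1$. Some bounded set is almost surely visited infinitely often by the iterates (2).*

**Theorem 1.** *Assume $\mathbf A_\pi$. Let $0<\eta\le1-\gamma$ and $\alpha=\eta(1-\gamma)\mu(\pi_\star)/4$. For every $\theta_0$, there is an almost surely finite random variable $M$ such that the iterates (2) satisfy*
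$$8\lambda(1-\gamma)\big(J_\star-J(\theta_k)\big)\le\|\theta_k-\theta_\star\|^2\le M(1-\alpha)^k\qquad\text{for all }k\ge0.\tag{3}$$

Taking a quantile of $M$ gives the sample complexity.

**Corollary 1 (Sample complexity).** *Under the assumptions of Theorem 1, for each $\beta\in(0,1)$ there is a constant $K_0$ such that, with probability at least $1-\beta$,*
$$J_\star-J(\theta_k)\le\epsilon\quad\text{for all }\epsilon\in(0,1)\text{ and all }k\ge K_0+\alpha^{-1}\log(1/\epsilon).$$

On the MDP of Proposition 1, AC therefore succeeds with probability one. Replacing its update by the expected update, with the same step size and initialization, makes it fail. The proof relies on a run of favorable samples and gives no polynomial bound on $K_0$. Theorem 4 addresses this point.

## 5 Analysis of AC: General Case

**Estimated advantages.** The mechanism tolerates critic errors, as long as the actor keeps using one state–action pair per step.

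**Theorem 2.** *Assume $\mathbf A_\pi$ and $0<\eta\le1-\gamma$. In (2), replace the advantage by an estimate with conditional mean squared error at most $\zeta_k$, and project onto a compact convex set containing $\theta_\star$. If $0<\alpha\le\eta(1-\gamma)\mu(\pi_\star)/4$ and $\sum_k(1-\alpha)^{-k}\zeta_k<\infty$, then (3) holds.*

For example, average $n_k=\lceil(k+1)^2(1-\alpha)^{-k}\rceil$ rollouts of geometric length from $(S_k,A_k)$ and from $S_k$. This gives $\zeta_k=O(1/n_k)$. At any fixed confidence level, accuracy $\epsilon$ then costs $O(\epsilon^{-1}\log^2(1/\epsilon))$ rollouts, under $\mathbf A_\pi$ alone.

**Learning the critic.** Let $v^w(s)=\langle w,\chi(s)\rangle$, where the vectors $\chi(s)$ have norm at most one and span their ambient space. Set
$$\mu_c=\lambda_{\min}\Big(\sum_s\rho(s)\chi(s)\chi(s)^\top\Big)>0,\qquad\sigma^2=\max_{s,a}\operatorname{Var}_{S'\sim P(\cdot|s,a)}v_\star(S').$$

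**Assumption $\mathbf A_v$.** $v_\star=v^{w_\star}$ for some $w_\star$.

Write $z=(\theta,w)$, $z_\star=(\theta_\star,w_\star)$ and $\delta_+=\max(\delta,0)$.

> **Algorithm 1.** Input: step size $\eta$, exploration level $\tau$, self-imitation weight $\Lambda$, batch sizes $m_k$, a closed convex set $\mathcal Z$, and $z_0\in\mathcal Z$. For $k=0,1,\dots$:
>
> 1. Set $b=(1-\tau)\pi_{\theta_k}+\tau/|\mathcal A|$. Draw $S\sim d^b_\rho$ and $A\sim b(\cdot|S)$.
> 2. Draw $m_k$ independent next states from $P(\cdot|S,A)$. Let $\chi'$ be the average of their features.
> 3. Compute $\delta=r(S,A)-\lambda\log\pi_{\theta_k}(A|S)+\langle w_k,\gamma\chi'-\chi(S)\rangle$.
> 4. Set $z_{k+1}=\operatorname{Proj}_{\mathcal Z}(z_k+\eta g_k)$, where
> $$g_k=\delta\,\big(\psi_b(S,A),\ \chi(S)\big)+\Lambda\,\delta_+\big(\psi_{\theta_k}(S,A),\ \chi(S)-\gamma\chi'\big).$$

For $\tau=\Lambda=0$ and $m_k=1$, this is the usual one-step AC. Taking $m_k>1$ requires a simulator.

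**Theorem 3.** *Assume $\mathbf A_\pi$ and $\mathbf A_v$. Run Algorithm 1 with $\tau=\Lambda=0$, on a set $\mathcal Z\ni z_\star$ of diameter $R<\infty$. Suppose that*
$$0<\eta\le\min\Big\{\frac{1-\gamma}{41},\frac{\lambda}{4\lambda+8R}\Big\},\qquad0<\alpha\le\frac{\eta(1-\gamma)^2\min\{\mu(\pi_\star),\mu_c\}}{16},\qquad\sum_k\frac{\sigma^2}{m_k(1-\alpha)^{k}}<\infty .$$
*Then $\sup_k(1-\alpha)^{-k}\|z_k-z_\star\|^2<\infty$ almost surely, and (3) holds.*

If $\sigma=0$, one can take $m_k=1$, and $O(\log(1/\epsilon))$ samples suffice. Otherwise $m_k=n_k$ gives $\tilde O(1/\epsilon)$. Sampling states and actions thus costs nothing asymptotically, even for the critic. Only the transition noise in $v_\star$ remains.

**Removing the transient.** The proof of Theorem 3 shows that the expected update can point away from $z_\star$ only if the critic underestimates $v_\star$ somewhere. Underestimation forces positive TD errors along optimal trajectories. The TD error is convex in $z$ and has conditional mean zero at $z_\star$, so descending its positive part moves toward $z_\star$, up to transition noise. This is the role of $\Lambda$.

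We measure coverage by
$$C=\sup_{\pi,\pi'}\max_s\frac{d^{\pi'}_\nu(s)}{\nu(s)},\qquad\text{where }\nu=d^\pi_\rho .$$
We always have $1\le C\le1/((1-\gamma)\rho_{\min})$. If $P(\cdot|s,a)\le C_0\rho$ for all $(s,a)$, then $C\le C_0/(1-\gamma)$, whatever the number of states.

**Theorem 4.** *Assume $\mathbf A_\pi$ and $\mathbf A_v$. Run Algorithm 1 without projection, with $m_k=m$ and*
$$\tau=\frac{1-\gamma}9,\qquad\Lambda=\frac{648\,C|\mathcal A|^2}{(1-\gamma)^4},\qquad\eta=\frac1{10\Lambda}.$$
*Let $\bar\mu=\min\{\mu(\mathrm{uniform}),\mu_c\}$, $\alpha=\eta(1-\gamma)^2\bar\mu/36$ and $D_0=\|z_0-z_\star\|$. Then, for all $K\ge0$,*
$$\mathbb E[J_\star-J(\theta_K)]\le\frac1{8\lambda(1-\gamma)}\Big[(1-\alpha)^KD_0^2+\frac{\sigma^2}{4\alpha m}\Big].$$
*Moreover, up to a numerical constant and with no dependence on $\bar\mu$,*
$$\sum_{k<K}\mathbb E[J_\star-J(\theta_k)]\lesssim\frac{C^2|\mathcal A|^3}{\lambda(1-\gamma)^7}\Big(D_0^2+\frac{K\sigma^2}m\Big).$$

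**Corollary 2 (Sample complexity).** *In Theorem 4, $\mathbb E[J_\star-J(\theta_K)]\le\epsilon$ as soon as*
$$K\gtrsim\frac{C|\mathcal A|^2}{(1-\gamma)^6\bar\mu}\log\frac{D_0^2}{\lambda(1-\gamma)\epsilon},\qquad m\ge\max\Big\{1,\frac{\sigma^2}{16\alpha\lambda(1-\gamma)\epsilon}\Big\}.$$

For tabular features, the factor before the logarithm is $O(|\mathcal A|^3/((1-\gamma)^7\rho_{\min}^2))$. The corresponding factor in Labbi et al. (2026) is exponential in $1/(\lambda(1-\gamma)^2\rho_{\min})$, even with an exact critic.

## 6 Conclusion

Strong variance reduction extends to log-linear classes that contain the optimal policy. There it gives AC a global convergence guarantee that exact policy gradient lacks. In deterministic environments, it also holds with a learned critic. Two questions remain open here: whether a first-order method can have a polynomial transient under $\mathbf A_\pi$ alone, and whether repeated transitions can be avoided when $\sigma>0$.

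## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Baird (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- Bhandari, Russo (2024). Global optimality guarantees for policy gradient methods. *Operations Research*.
- Block, Levin (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*.
- Cayci, He, Srikant (2024). Convergence of entropy-regularized natural policy gradient with linear function approximation. *SIAM J. Optim.*
- Chen, Šiška, Szpruch (2026). Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.
- de Farias, Van Roy (2004). On constraint sampling in the linear programming approach to approximate dynamic programming. *Math. Oper. Res.*
- Konda, Tsitsiklis (1999). Actor-critic algorithms. *NeurIPS*.
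- Labbi, Mangold, Tiapkin, Moulines (2026). Refined analysis of entropy-regularized actor-critic. arXiv:2605.24357.
- Lu, Mehta, Meyn, Neu (2022). Sufficient exploration for convex Q-learning. arXiv:2210.09409.
- Mhammedi, Foster, Rakhlin (2024). The power of resets in online reinforcement learning. *NeurIPS*.
- Nachum, Norouzi, Xu, Schuurmans (2017). Bridging the gap between value and policy based reinforcement learning. *NeurIPS*.
- Oh, Guo, Singh, Lee (2018). Self-imitation learning. *ICML*.
- Strohmer, Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*
- van der Laan, Kallus (2025). Soft fitted Q-iteration without Bellman completeness: occupancy reweighting and temperature annealing. arXiv:2512.23927.
- Wojtowytsch (2023). Stochastic gradient descent with noise of machine learning type, Part I. *J. Nonlinear Sci.*
- Xie, Jiang (2021). Batch value-function approximation with only realizability. *ICML*.
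- Zorba, Šiška, Szpruch (2026). Mirror descent actor-critic methods for entropy regularised MDPs in general spaces. arXiv:2602.10838.

## A Notations and Technical Lemmas

We write $\mathbb E_b$ for the average over $a\sim b(\cdot|s)$ at a fixed state, and $\|\cdot\|_b$ for the $L^2$ norm under $S\sim d_\rho^b$, $A\sim b(\cdot|S)$. The flow equation $d^b_\rho=(1-\gamma)\rho+\gamma d^b_\rho P_b$ gives, for any function $f$ of the state,
$$\gamma\|Pf\|_b^2\le\gamma\,\mathbb E f(S')^2\le\|f\|_b^2,\qquad S'\sim P(\cdot|S,A).\tag{4}$$

Assume $\mathbf A_\pi$, fix $\theta$, and let $D_\theta=\|\theta-\theta_\star\|$. Define
$$u=\lambda\log\frac{\pi_\star}{\pi_\theta},\qquad\kappa_b=-\mathbb E_bu,\qquad y_b=u+\kappa_b=\langle\theta_\star-\theta,\psi_b\rangle .$$
For $b=\pi_\theta$ we write simply $\kappa$ and $y$. Thus $\kappa=\lambda\,\mathrm{KL}(\pi_\theta\|\pi_\star)\ge0$.

The function $u(s,\cdot)$ has oscillation at most $D_\theta$, and takes both a nonnegative and a nonpositive value. Hence $\pi_\theta\ge e^{-D_\theta/\lambda}\pi_\star$. We also have
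$$\|y_b\|_b^2\ge(1-\gamma)\mu(b)D_\theta^2,\qquad\text{and}\qquad b\ge c\,b'\ \Longrightarrow\ \mu(b)\ge c\,\mu(b').\tag{5}$$

Since $\mathbb E_\theta e^{u/\lambda}=1$, we have $\kappa=\lambda\log\mathbb E_\theta e^{y/\lambda}$. Hoeffding's lemma, and the inequality $e^t\le1+t+t^2$ for $|t|\le1$, give
$$\kappa\le\frac{(\operatorname{osc}u(s,\cdot))^2}{8\lambda},\qquad\text{and, if }D_\theta\le\lambda,\quad\kappa\le\frac{\mathbb E_\theta y^2}\lambda\le\frac{D_\theta}\lambda(\mathbb E_\theta y^2)^{1/2}.\tag{6}$$

Let $\Delta=v_\star-v_\theta$. Then $0\le\Delta\le G:=(1+\lambda\log|\mathcal A|)/(1-\gamma)$. Equation (1) and $\mathbb E_\theta\mathsf a_\theta=0$ yield
$$\mathsf a_\theta=u+\Delta-\gamma P\Delta,\qquad\Delta=\kappa+\gamma P_\theta\Delta,\qquad\mathsf a_\theta-y=\gamma(P_\theta\Delta-P\Delta).\tag{7}$$
In particular $|\mathsf a_\theta-y|\le G$, and
$$J_\star-J(\theta)=\frac1{1-\gamma}\sum_sd^\theta_\rho(s)\kappa(s)\le\frac{D_\theta^2}{8\lambda(1-\gamma)}.\tag{8}$$

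**Lemma 5 (Absorption).** *Let $D_k\ge0$ be adapted, with $D_{k+1}\le D_k^++\xi_k$, where $D_k^+,\xi_k\ge0$. Suppose $\mathbb E[\xi_k^2|\mathcal F_k]\le\zeta_k$ for deterministic $\zeta_k$. Let $r_0>0$ and $\alpha\in(0,1/2]$, with $\sum_k(1-\alpha)^{-k}\zeta_k<\infty$. Assume:*

1. *$\mathbb E[(D_k^+)^2|\mathcal F_k]\le(1-2\alpha)D_k^2$ when $D_k\le r_0$.*
2. *For each $R$ there are $p,c>0$ such that $\mathbb P(D_k^+\le D_k-c\,|\mathcal F_k)\ge p$ when $r_0/2\le D_k\le R$.*
3. *$\liminf_kD_k<\infty$ almost surely.*

*Then the event $\Omega=\{\sup_k(1-\alpha)^{-k}D_k^2<\infty\}$ has probability one.*

*Proof.* When $D_k\le r_0$, Young's inequality gives $\mathbb E[D_{k+1}^2|\mathcal F_k]\le(1-\alpha)D_k^2+2\zeta_k/\alpha$. Fix $n$ and consider, for $k\ge n$,
$$M_k=(1-\alpha)^{n-k}D_k^2+\frac2\alpha\sum_{j\ge k}(1-\alpha)^{n-j-1}\zeta_j .$$
Stopped when it first exceeds $r_0^2$, this is a nonnegative supermartingale. If $n$ is large and $D_n\le r_0/2$, then $M_n\le r_0^2/2$. The maximal inequality then gives $\mathbb P(\Omega|\mathcal F_n)\ge1/2$.

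Fix an integer $R$. For large $k$, Markov's inequality gives $\mathbb P(\xi_k>c/2|\mathcal F_k)\le p/2$. So while $r_0/2\le D_k\le R$, the next step decreases $D_k$ by at least $c/2$ with probability at least $p/2$. Therefore, for all large $k$,
$$\mathbb P(\Omega|\mathcal F_k)\ge\tfrac12(p/2)^{\lceil2R/c\rceil}\quad\text{on }\{D_k\le R\}.$$
Almost surely, some integer $R$ has $D_k\le R$ infinitely often. By Lévy's zero–one law, $\mathbb P(\Omega|\mathcal F_k)\to\mathbf 1_\Omega$. Hence $\mathbf 1_\Omega=1$ almost surely. ∎

## B Convergence with Exact Critic

**Proof of Lemma 1.** The estimator has mean $F(\theta)=0$, and every pair has positive probability. Zero variance therefore forces $q_\theta-\lambda\log\pi_\theta=v$ at every pair. Averaging under $\pi_\theta$ gives $v=v_\theta$, so $(\pi_\theta,v_\theta)$ solves (1). The converse follows from (1) with $v=v_\star$. ∎

**Proof of Proposition 1.** Take states $\{0,1,2\}$, actions $\{+,-\}$, uniform $\rho$, $\gamma=0.99$ and $\lambda=0.05$. State $0$ gives no reward, and leads to state $1$ under $+$ and to state $2$ under $-$. States $1$ and $2$ are absorbing, with $r(1,+)=1$, $r(1,-)=0$ and $r(2,\cdot)=3/4$. Set
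$$\theta_\star=q_\star(0,+)-q_\star(0,-)=99\big(\lambda\log(1+e^{1/\lambda})-\tfrac34-\lambda\log2\big)\in(21.3,\,21.4).$$
Let $\phi(0,+)=1$ and $\phi(1,+)=1/\theta_\star$, with all other features zero. Then $\pi_{\theta_\star}=\pi_\star$. Writing $p_s=\pi_\theta(+|s)$,
$$F(\theta)=\sum_{s\in\{0,1\}}d^\theta_\rho(s)\,p_s(1-p_s)\,\phi(s,+)\big[q_\theta(s,+)-q_\theta(s,-)-\theta\phi(s,+)\big].$$

Let $\theta\le0$, so that $p_0,p_1\le1/2$. Then $v_\theta(1)\le100(\frac12+\lambda\log2)$ and $v_\theta(2)=100(\frac34+\lambda\log2)$. The difference of Q-values is therefore at most $-24.75$ at state $0$, and it equals $1$ at state $1$. Also $d^\theta_\rho(0)=1/300$ and $d^\theta_\rho(1)\le1/2$. Hence
$$F(\theta)\le|\theta|/4-0.0825\,p_0(1-p_0)+0.006 .$$
If $|\theta|\le\lambda$, then $p_0(1-p_0)\ge0.19$, and the last two terms have a negative sum. If $|\theta|>\lambda$, then $0.006\le|\theta|/4$. In both cases $F(\theta)\le|\theta|/2$, so the iterates stay in $(-\infty,0]$. On this set, $J_\star-J(\theta)\ge\frac13(v_\star(1)-v_\theta(1))\ge15$. ∎

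**Proof of Lemma 2.** Let $\theta=\theta_k$. Since $\|\psi_\theta\|\le1$ and $\eta\le1$,
$$\|\theta_{k+1}-\theta_\star\|^2\le D_\theta^2-2\eta\,\mathsf a_\theta y+\eta^2\mathsf a_\theta^2\le D_\theta^2+\eta\big[(\mathsf a_\theta-y)^2-y^2\big].\tag{9}$$
By (4) and (7), $\|\Delta\|_\theta\le\|\kappa\|_\theta+\sqrt\gamma\|\Delta\|_\theta$. Also $\mathsf a_\theta-y$ is the centered version of $-\gamma P\Delta$. With (6), this gives
$$\|\mathsf a_\theta-y\|_\theta\le\|\Delta\|_\theta\le\frac{2\|\kappa\|_\theta}{1-\gamma}\le\frac{2D_\theta}{\lambda(1-\gamma)}\|y\|_\theta\le\frac12\|y\|_\theta .$$
The expected decrease in (9) is thus at least $\frac34\eta\|y\|_\theta^2$. By (5), this is at least $\frac34e^{-1/4}\eta(1-\gamma)\mu(\pi_\star)D_\theta^2$, and $\frac34e^{-1/4}\ge\frac12$. ∎

**Proof of Lemma 3.** Let $s$ maximize $\Delta$, with value $\bar\Delta$. Choose $a$ with $u(s,a)\ge0$. At this pair, (7) gives
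$$(1-\gamma)\bar\Delta\le\mathsf a_\theta\le u+\bar\Delta,\qquad y=u+\kappa\ge u+(1-\gamma)\bar\Delta .$$
Hence $\eta\,\mathsf a_\theta\le y$. By the first inequality in (9), the squared distance drops by at least $\eta\,\mathsf a_\theta y\ge\eta(1-\gamma)^2\bar\Delta^2$. ∎

**Proof of Lemma 4.** Write $x=\theta-\theta_\star$ and $R=\|x\|$. A successor of $x$ is a point $x'=x+\eta\,\mathsf a_\theta\psi_\theta$, evaluated at some pair $(s,a)$. From (9) and $|\mathsf a_\theta-y|\le G$,
$$\|x'\|^2\le R^2-\eta\,\mathsf a_\theta^2+2\eta G|\mathsf a_\theta|\le R^2-\tfrac12\|x'-x\|^2+2G^2.\tag{10}$$

*Step 1: a Lyapunov function.* Let $\mathcal L$ be the finite family of proper subspaces of $\mathbb R^d$ spanned by subsets of $\mathcal D$, including $\{0\}$. Let $\Pi_L$ be the orthogonal projection onto $L$. Put
$$\omega=\min\{\operatorname{dist}(f,L):L\in\mathcal L,\ f\in\mathcal D\setminus L\}\in(0,1],\qquad\omega_j=(\omega/50)^{d-j}\quad(0\le j\le d).$$
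Define
$$Z_L(x)=(1+\omega_{\dim L}^2)\operatorname{dist}(x,L)^2,\qquad\bar Z(x)=\max_{L\in\mathcal L}Z_L(x)\ge R^2,\qquad W(x)=\sum_{L\in\mathcal L}e^{Z_L(x)} .$$
Below, $R$ exceeds a threshold that depends only on the problem and on $\eta$. In particular, $2G^2\le\omega_0^2R^2$.

Call $L$ *critical* if $Z_L(x')\ge\bar Z(x)-\omega_0^2R^2$, for $x'=x$ or for some successor $x'$. Any maximizer of $Z_L(x)$ is critical.

*Step 2: geometry of a critical subspace.* Let $L$ be critical, with dimension $j$ and witness $x'$. Then $\operatorname{dist}(x',L)^2\ge(1-2\omega_j^2)R^2$. The final bound in (10), which also holds for $x'=x$, gives
$$\|\Pi_Lx'\|^2+\tfrac12\|x'-x\|^2\le3\omega_j^2R^2 .$$
By Cauchy–Schwarz, $\|\Pi_Lx\|\le\|\Pi_Lx'\|+\|x'-x\|\le3\omega_jR$. The same bound in (10) gives
$$\bar Z(x)\le Z_L(x')+\omega_j^2R^2\le(1+4\omega_j^2)R^2 .$$

Take $f\in\mathcal D\setminus L$ and $L'=L+\mathbb Rf$. We claim that $\|\Pi_{L'}x\|^2\ge\frac12(\omega_{j+1}^2-4\omega_j^2)R^2$. This follows from $Z_{L'}(x)\le\bar Z(x)$ if $L'$ is proper, and is trivial otherwise. With $n=x-\Pi_Lx$, we obtain
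$$\langle n,f\rangle^2=\operatorname{dist}(f,L)^2\big(\|\Pi_{L'}x\|^2-\|\Pi_Lx\|^2\big)\ge\omega^2\big(\tfrac12\omega_{j+1}^2-11\omega_j^2\big)R^2\ge(32\omega_jR)^2 .$$
Set $H=4\omega_jR\le R$. We have shown that
$$G+\|\Pi_Lx\|\le H,\qquad|\langle n,f\rangle|\ge8H\quad\text{for all }f\in\mathcal D\setminus L.\tag{11}$$

*Step 3: drift for a critical subspace.* Fix a state $s$ and define
$$\ell(a)=\max_{a'}\langle n,\phi(s,a')-\phi(s,a)\rangle,\qquad\mathcal B=\{a:\ell(a)>0\},\qquad p=\pi_\theta(\mathcal B|s),\qquad\bar\ell=\mathbb E_\theta\ell\le Rp .$$
By (11), $\ell\ge8H$ on $\mathcal B$, and the features of any two actions outside $\mathcal B$ differ by an element of $L$. Comparing with an action outside $\mathcal B$ gives $p\le|\mathcal A|e^{(\|\theta_\star\|-7H)/\lambda}$. Thus $R^4p\to0$ uniformly as $R\to\infty$, and $\bar\ell\le H$ for large $R$.

We have $\langle n,\psi_\theta\rangle=\bar\ell-\ell$, and $\mathsf a_\theta=\ell-\bar\ell+h$ with $|h|\le H$. Sampling $(s,a)$ changes $\operatorname{dist}(\cdot,L)^2$ by
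$$I(a)=2\eta\,\mathsf a_\theta(\bar\ell-\ell)+\eta^2\mathsf a_\theta^2\operatorname{dist}(\psi_\theta,L)^2 .$$

- For $a\in\mathcal B$, $I(a)\le-\eta\big((\ell-\bar\ell)^2-h^2\big)\le-48\eta H^2\le-1$. Also $\mathsf a_\theta>0$.
- For $a\notin\mathcal B$, $|\mathsf a_\theta|\le2H$ and $\operatorname{dist}(\psi_\theta,L)\le p$, so $|I(a)|\le8R^2p$.

The advantage is centered and positive on $\mathcal B$, so $\sum_{a\notin\mathcal B}\pi_\theta\mathsf a_\theta\le0$. Hence $\sum_{a\notin\mathcal B}\pi_\theta I\le4R^2p^2$. Using $e^t\le1+t+t^2$ outside $\mathcal B$, we get, for large $R$,
$$\mathbb E_\theta\,e^{(1+\omega_j^2)I}-1\le-(1-e^{-1})p+8R^2p^2+256R^4p^2\le-p/2 .$$

Since $L$ is proper, $\mathcal B$ is nonempty at some state. That state has probability at least $(1-\gamma)\rho_{\min}$, and there $p\ge e^{-\|\theta\|/\lambda}/|\mathcal A|$. So, for a constant $c>0$,
$$\mathbb E\,e^{Z_L(x')}\le(1-ce^{-R/\lambda})\,e^{Z_L(x)} .$$

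*Step 4: conclusion.* A noncritical subspace contributes at most $e^{\bar Z(x)-\omega_0^2R^2}$ to $W(x')$. Therefore, for $R$ above some $R_0$,
$$\mathbb EW(x')-W(x)\le e^{\bar Z(x)}\big(-ce^{-R/\lambda}+|\mathcal L|e^{-\omega_0^2R^2}\big)\le-1 .$$
As $W\ge0$, the ball $\{\|x\|\le R_0\}$ is reached in finite expected time from every point. It is therefore visited infinitely often. ∎

**Proof of Theorem 1.** Apply Lemma 5 with $D_k=\|\theta_k-\theta_\star\|$, $D_k^+=D_{k+1}$, $\xi_k=0$ and $r_0=\lambda(1-\gamma)/4$. Conditions 1 and 3 are Lemmas 2 and 4.

For condition 2, consider the compact set $\{r_0/2\le D_\theta\le R\}$. There the continuous function $\|v_\star-v_\theta\|_\infty$ has a positive minimum, and the probability of each pair is bounded below. Lemma 3 then gives the condition. The first inequality in (3) is (8). ∎

## C General Analysis

**Proof of Theorem 2.** Let $D_k^+$ be the distance to $\theta_\star$ after the exact update (2) with the same pair $(S_k,A_k)$. Let $\xi_k$ be the absolute error of the advantage estimate. Projection is nonexpansive, so $D_{k+1}\le D_k^++\xi_k$. Conditions 1 and 2 of Lemma 5 hold as above, and condition 3 holds by compactness. ∎

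### C.1 A joint recursion for the actor and the critic

Fix a step of Algorithm 1 and condition on $\mathcal F_k$. Write $z=z_k$, $m=m_k$, $D=\|z-z_\star\|$ and $e=v_\star-v^w$. Let $e'$ be the average of $e$ over the sampled next states. By (1),
$$\delta=\delta^\circ+\xi,\qquad\delta^\circ=u(S,A)+e(S)-\gamma e',\qquad\xi=\gamma\big(\langle w_\star,\chi'\rangle-Pv_\star(S,A)\big).$$
Here $\mathbb E[\xi|S,A]=0$ and $\mathbb E\xi^2\le\sigma^2/m$. Define
$$X=\big\langle z_\star-z,(\psi_b,\chi)\big\rangle=y_b+e .$$
Then $\delta^\circ=X-\kappa_b-\gamma e'$. Since $\mathbb E_by_b=0$, we have $\|X\|_b^2=\|y_b\|_b^2+\|e\|_b^2$. By (4) and Jensen's inequality, $\gamma^2\mathbb E(e')^2\le\gamma\|e\|_b^2$. Bounding $\gamma e'X\le\frac12(\gamma^2(e')^2+X^2)$ gives
$$\mathbb E[\delta X]=\mathbb E[\delta^\circ X]\ge\tfrac12\|y_b\|_b^2+\tfrac{1-\gamma}2\|e\|_b^2-\mathbb E[\kappa_b(S)e(S)].\tag{12}$$

### C.2 Proof of Theorem 3

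Here $b=\pi_\theta$. Let $D^+$ be the distance from $z+\eta\delta^\circ(\psi_\theta,\chi)$ to $z_\star$. Then $D_{k+1}\le D^++\sqrt2\,\eta|\xi|$, and
$$(D^+)^2\le D^2-2\eta\,\delta^\circ X+2\eta^2(\delta^\circ)^2.\tag{13}$$
We check the conditions of Lemma 5 with $r_0=\lambda/4$ and $\zeta_k=2\eta^2\sigma^2/m_k$. Condition 3 holds because $\mathcal Z$ is bounded.

**Local contraction.** Let $D\le\lambda/4$, so that $|e|\le\lambda/4$. By (6), $\mathbb E[\kappa e]\le\|y\|_\theta^2/4$ and $\|\kappa\|_\theta\le\|y\|_\theta/4$. Hence
$$\mathbb E[\delta^\circ X]\ge\tfrac{1-\gamma}4\|X\|_\theta^2,\qquad\mathbb E(\delta^\circ)^2\le\tfrac{81}{16}\|X\|_\theta^2 .$$
For $\eta\le(1-\gamma)/41$, (13) gives $\mathbb E(D^+)^2\le D^2-\eta(1-\gamma)\|X\|_\theta^2/4$. By (5) and the definition of $\mu_c$,
$$\|X\|_\theta^2\ge\tfrac12(1-\gamma)\min\{\mu(\pi_\star),\mu_c\}D^2 .$$
This proves condition 1.

**A favorable sample.** Let $E=\|e\|_\infty$ and $U=\max u\ge0$. We find a pair $(s,a)$ such that, for all next states,
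$$\delta^\circ X\ge(1-\gamma)\max\{U/4,E\}^2,\qquad|\delta^\circ|\le(2+4R/\lambda)|X|.\tag{14}$$

*Case 1: $U\ge4E$.* Take a pair with $u=U$. Then $\delta^\circ\in[U/2,3U/2]$ and $X=U+\kappa+e\ge3U/4$.

*Case 2: $U<4E$, and $e(s)=E$ for some $s$.* Take $a$ with $u(s,a)\ge0$. Then $X\ge u+E$ and $(1-\gamma)E\le\delta^\circ\le u+2E\le2X$.

*Case 3: $U<4E$, and $e(s)=-E$ for some $s$.* Take $a$ with $y(s,a)\le0$. Then $X\le-E$, $\delta^\circ\le-(1-\gamma)E$, and $|\delta^\circ|\le2|X|+\kappa(s)$. Since $\pi_\theta\ge e^{-U/\lambda}\pi_\star$, the total variation distance between the two policies at $s$ is at most $U/\lambda$. Using $\mathbb E_{\pi_\star}u\ge0$,
$$\kappa(s)\le\sum_a(\pi_\star-\pi_\theta)(a|s)\,u(s,a)\le\frac U\lambda\operatorname{osc}u(s,\cdot)\le\frac{4R}\lambda|X| .$$

This proves (14). The step size condition gives $\eta|\delta^\circ|\le|X|/2$ at this pair, so (13) yields
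$$(D^+)^2\le D^2-\eta(1-\gamma)\max\{U/4,E\}^2 .$$
The last maximum is continuous in $z$ and vanishes only at $z_\star$. Condition 2 follows by compactness of $\mathcal Z$. Lemma 5 and (8) conclude the proof. ∎

### C.3 Proof of Theorem 4

Let $B=|\mathcal A|/\tau\ge9$, so that $b\ge1/B$ and $\Lambda=8CB^2/(1-\gamma)^2$. Define
$$\varsigma(s)=(\mathbb E_by_b^2)^{1/2},\qquad Y=\|y_b\|_b,\qquad V=Y^2+(1-\gamma)\|e\|_b^2,\qquad N=\mathbb E\delta_+^2 .$$
Note that $|y_b|\le\sqrt B\,\varsigma$.

**Step 1: bounding the cross term.** We have $\mathbb E_{\pi_\star}u\ge0\ge\mathbb E_\theta u$. Also $\mathbb E_b(\pi_\theta/b-1)^2\le\tau/(1-\tau)\le(1-\gamma)/8$. By Cauchy–Schwarz,
$$-\sqrt{(1-\gamma)/8}\;\varsigma\le\mathbb E_\theta y_b\le\kappa_b\le\mathbb E_{\pi_\star}y_b\le\sqrt B\,\varsigma .$$
It follows that
$$\mathbb E[\kappa_be]\le\sqrt B\,Y\|e_+\|_b+\sqrt{(1-\gamma)/8}\;Y\|e\|_b\le\tfrac14V+2B\|e_+\|_b^2 .$$

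**Step 2: underestimation creates positive TD errors.** Let $\bar\delta=u+e-\gamma Pe$, the conditional mean of $\delta$ given $(S,A)$. Averaging under $\pi_\star$ gives $e\le\mathbb E_{\pi_\star}\bar\delta_++\gamma P_{\pi_\star}e$. Iterating,
$$e(s)\le\frac1{1-\gamma}\sum_{s',a}d^{\pi_\star}_s(s')\,\pi_\star(a|s')\,\bar\delta_+(s',a).$$
Take positive parts, square, and average over $s\sim d^b_\rho$. Jensen's inequality, the definition of $C$, and $\pi_\star\le Bb$ give $\|e_+\|_b^2\le CBN/(1-\gamma)^2$. With Step 1, (12) becomes
$$\mathbb E[\delta X]\ge\tfrac14V-\tfrac14\Lambda N .$$

**Step 3: the self-imitation term.** We have
$$\big\langle z_\star-z,(\psi_\theta,\chi-\gamma\chi')\big\rangle=y+e-\gamma e'=\delta-\xi+\kappa .$$
Since $\kappa\ge0$, we get $\delta_+(\delta-\xi+\kappa)\ge\frac34\delta_+^2-\xi^2$. Adding the two parts of $g_k$,
$$\mathbb E\langle z_\star-z,g_k\rangle\ge\tfrac14V+\tfrac12\Lambda N-\Lambda\sigma^2/m .$$

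**Step 4: the second moment.** We have $\|g_k\|^2\le4\delta^2+10\Lambda^2\delta_+^2$. Since $|\kappa_b|\le\sqrt B\,\varsigma$ and $B(1-\gamma)\ge1$,
$$\mathbb E(\delta^\circ)^2\le\big(2\sqrt B\,Y+2\|e\|_b\big)^2\le8BV .$$
Thus $\mathbb E\|g_k\|^2\le64BV+8\sigma^2/m+10\Lambda^2N$.

Now expand $\|z+\eta g_k-z_\star\|^2$. For $\eta=1/(10\Lambda)$ the terms in $N$ cancel. Moreover $64B\eta\le1/4$ and $2\eta\Lambda+8\eta^2\le1/4$. Therefore
$$\mathbb E[D_{k+1}^2\mid\mathcal F_k]\le D_k^2-\frac\eta4V+\frac{\sigma^2}{4m}.\tag{15}$$

**Step 5: conclusion.** Since $b\ge\tau/|\mathcal A|$, (5) gives $V\ge(1-\gamma)^2\bar\mu D_k^2/9$. Unrolling (15) and applying (8) proves the first bound, and Corollary 2 follows from it.

For the second bound, (6) gives $\kappa\le B\varsigma^2/(2\lambda)$. Since $\rho\le d^b_\rho/(1-\gamma)$, we also have $d^\theta_\rho\le Cd^b_\rho/(1-\gamma)$. The identity in (8) then yields
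$$J_\star-J(\theta_k)\le\frac{CB}{2\lambda(1-\gamma)^2}\,V .$$
Summing (15) over $k<K$ and inserting the values of $B$ and $\eta$ completes the proof. ∎
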